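# Mean Residual Life of Overlapping Cantor-Type Distributions: No Algorithm Counts the Fixed Points or Finds the Optimal Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leonardos and Melolidakis (2021) found that the mean residual life (MRL) function of each $p$-singular Cantor-type distribution has a unique fixed point, which gives the monopoly price in closed form. We show that this tractability is lost when the two maps that define their family are replaced by finitely many, possibly overlapping, maps. The support remains the Cantor set and the weights depend on $p$ in the same way. For every effectively open set $U\subseteq(0,\infty)$, we construct such a family for which, after a translation by $1/9$, the MRL function has one fixed point if $p\notin U$ and infinitely many if $p\in U$. Without the translation, the same holds with two fixed points in place of one, and the effectively open sets are exactly the sets of parameters on which unimodality of the revenue can fail. Finally, for every constant $R$, there is a family in which no algorithm, given an integer $p$, approximates an optimal price within a factor of $R$.

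*Keywords:* Cantor distribution, mean residual life function, fixed points, monopoly pricing, undecidability.

## 1. Introduction

A model of demand uncertainty is useful to a seller only if its optimal price can be found. In a market with linear stochastic demand, every optimal price is a fixed point of the *mean residual life* (MRL) function $m$ of the demand level. This fixed point is unique if $m(x)/x$ is strictly decreasing and the second moment is finite (Leonardos, Melolidakis and Koki 2017).

Leonardos and Melolidakis (2021) examined what survives without monotonicity. For the $p$-singular distributions of Mandelbrot (1983) and Chalice (1991), they obtained the unique fixed point
$$x_p^*=\frac16+\frac{5p+4}{12(2p+1)},$$
which decreases in $p$. They presented this as evidence that Cantor-type distributions are tractable.

We ask how far such a theory can be extended. The $p$-singular distributions are generated by two similarities of the Cantor set. We allow finitely many, whose images may be nested. Each family is still described by a finite list of rational numbers, and its MRL functions are still continuous and locally decreasing exactly off the support. Our findings for this class are as follows.

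- After a translation by $1/9$, uniqueness of the fixed point can fail on any prescribed effectively open set of parameters and hold elsewhere (Theorem 2.1). For instance, it can hold exactly when $p$ is at least Chaitin's constant.
- Without translation, the sets of parameters on which the revenue fails to be unimodal are exactly the effectively open sets (Theorem 3.1). The construction is therefore best possible for this property.
- The optimal price can be arbitrarily low on one prescribed effectively open set and at least $2/9$ on another, disjoint from the first (Theorem 4.1). Consequently, no algorithm approximates it within a constant factor.

Overlaps are essential to our construction. Nothing here contradicts the results for two maps.

Daskalakis, Deckelbaum and Tzamos (2012) proved computational hardness of pricing for implicitly described distributions. Richter and Wong (1999) obtained non-computable equilibria in economies whose primitives are arbitrary computable functions. In fractal geometry, Dube (1993) and Jolivet and Kari (2014) proved undecidability results for planar self-affine and graph-directed sets. In our setting the set is fixed and one-dimensional, so the difficulty lies entirely in the measure. The idea of an uncomputable one-parameter phase diagram is due to Bausch, Cubitt and Watson (2021), and that of a transition at Chaitin's constant to Purcell, Li and Cubitt (2024), both for quantum spin systems.

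Our starting point is the classical encoding of Diophantine equations by matrix products (Salomaa and Soittola 1978), made stochastic as in Turakainen (1969); see Rote (2024) for an account of undecidability for probabilistic automata. Many overlapping self-similar measures are known to be described by matrix products (Lalley 1998). Our main work goes in the opposite direction. We place prescribed matrices inside one self-similar measure and control its masses and first moments exactly, so that their products govern the nonlinear equation $m(x)=x$.

## 2. The mean residual life function of Cantor-type families

Let $\mathcal C$ be the middle-third Cantor set. A *basic interval of level $n$* is one of the $2^n$ closed intervals of length $3^{-n}$ in its construction. Let $S_1,\dots,S_k$ be affine maps, increasing or decreasing, of $[0,1]$ onto basic intervals of positive level, and let $\alpha,\alpha'$ be rational probability vectors. By Hutchinson (1981), for every $p>0$ there is a unique probability measure with
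$$\mu_p=\sum_{j=1}^k\frac{\alpha_j+p\,\alpha_j'}{1+p}\;S_j\mu_p, \tag{1}$$
where $S_j\mu_p$ denotes the image measure. We call $(\mu_p)_{p>0}$ a *Cantor-type family* if every $\mu_p$ has support $\mathcal C$, and we write $X_p\sim\mu_p$. The $p$-singular family has $S_1(x)=x/3$, $S_2(x)=1-x/3$, $\alpha=(1,0)$ and $\alpha'=(0,1)$.

For the demand level $X=X_p+s$, with $s\ge0$, the MRL function and the revenue at price $x\geq 0$ are
$$m(x)=\mathbb E(X-x\mid X>x),\qquad \Pi(x)=x\,\mathbb E(X-x)_+,$$
with $m(x)=0$ for $x\ge1+s$. A set $U\subseteq(0,\infty)$ is *effectively open* if it is the union of a computably enumerable collection of open intervals with rational endpoints.

**Theorem 2.1.** *For every effectively open set $U\subseteq(0,\infty)$, there is a Cantor-type family such that the MRL function of $X_p+1/9$ has the following properties.*

(i) *It is continuous, and it is locally decreasing at $x\in(0,10/9)$ if and only if $x\notin\mathcal C+1/9$.*

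(ii) *If $p\notin U$, it has exactly one fixed point.*

(iii) *If $p\in U$, it has infinitely many fixed points.*

**Corollary 2.2.** *Each of the following holds for the MRL function of $X_p+1/9$ in some Cantor-type family.*

(i) *No algorithm decides, given a positive integer $p$, whether the fixed point is unique.*

(ii) *The fixed point is unique if and only if $p\ge\Omega$, where $\Omega$ is the halting probability of Chaitin (1975).*

(iii) *The fixed point is unique outside a set of parameters of Lebesgue measure less than a prescribed positive number, yet there are infinitely many fixed points for every rational $p$.*

*Proof.* For (i), take the union of the intervals $(n-\frac12,n+\frac12)$ over an enumerable, undecidable set of positive integers. For (ii), take $U=(0,\Omega)$, using that $\Omega$ is the limit of a computable increasing sequence of rationals. For (iii), cover the positive rationals by a computable sequence of intervals of small total length. ∎

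To prove the theorem, we need some notation. For a finite measure $\nu$ on $[0,1]$, put
$$G_\nu(t)=\int(y-t)_+\,d\nu(y),\qquad G_\nu'(t)=-\nu[t,\infty),$$
where derivatives are taken from the left. Let $\pi(y)=\Pi(y+s)=(y+s)G_{\mu_p}(y)$, and let $M(y)=\mathbb E(X_p\mid X_p>y)$, which is non-decreasing. We show below that $\mu_p$ has no atoms. Hence, for $-s\le y<1$,
$$\frac{\pi'(y)}{\mu_p[y,1]}=M(y)-2y-s=m(y+s)-(y+s). \tag{2}$$
Fixed points thus correspond to zeros of $\pi'$ in $[-s,1)$.

A *template* is a measure with finitely many atoms, of rational masses at rational points of $\mathcal C$, together with finitely many rational *marks* in $[0,1)$, one of which is $0$. Each mark either lies outside $\mathcal C$ or is the left endpoint of a basic interval. The marks cut $[0,1]$ into *regions*, each containing its left endpoint. We require at least two atoms in every region.

Throughout, $N$ is a large even integer, $h=3^{-N}$, and a *cell* is a basic interval of length $h$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ and are uniform in $p$. The next lemma, proved in the Appendix, has three modes, called *crossing*, *touching* and *pricing*, one for each of our theorems.

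**Lemma 2.3.** *Fix a mode and $s\in\{0,1/9\}$. Let $\beta$ be a template of total mass one with an atom at $0$. Suppose that, for every positive mark $c$,*

- *$c$ is the left endpoint of a basic interval,*
- *the mean of $\beta$ conditioned on $[c,1]$ is $2c+s$,*
- *$c$ is an atom of $\beta$ if and only if the mode is touching.*

*Attach an effectively open set $U_c$ to every positive mark. Then there is $\delta\in(0,10^{-3})$ such that, for every large even $N$, there are a Cantor-type family and rational points $y_c\in(c,c+h)$ with the following properties for all $p>0$.*

(i) *For every atom $y$, $\mu_p(J(y))=\beta\{y\}+o(1)$. Here $J(y)=[y+2h,y+3h]$ if $y$ is a positive mark, and $J(y)$ is the cell containing $y$ otherwise.*

(ii) *$\pi(y_c)=(c+s)G_\beta(c)$, $\pi'(y_c)=0$ and $\pi'(c)>0$.*

(iii) *In the crossing and pricing modes, $\pi'<0$ on $(y_c,c+\delta]$. In the touching mode, $\pi'>0$ on $(y_c,c+3h]$.*

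(iv) *In the crossing and touching modes, $\pi'>0$ on $[c,y_c)$ if $p\notin U_c$. If $p\in U_c$, then $\pi'$ takes both signs in every left neighbourhood of $y_c$.*

(v) *In the pricing mode, $\pi<\pi(y_c)$ on $[c,y_c)$ if $p\notin U_c$. If $p\in U_c$, then $\pi>\pi(y_c)$ at some point of $[c,y_c)$.*

*Proof of Theorem 2.1.* Statement (i) holds in every Cantor-type family. Suppose that $\mu_p$ has atoms. By (1), the finite set of its heaviest atoms is mapped into itself by every $S_j^{-1}$ of positive weight. These maps expand distances, so the set is a single common fixed point. Then $\mu_p$ is a point mass, which contradicts its support being $\mathcal C$. Thus $\mu_p$ has no atoms and $m$ is continuous.

Off the support, $m$ has slope $-1$. Conversely, suppose that $m$ is non-increasing on an open interval. For $x<x'$ in that interval, the identity $\mathbb P(X>x)=\mathbb E(X-x)_+/m(x)$ gives $\mathbb P(x<X\le x')\le(x'-x)/m(x)$. The distribution is therefore absolutely continuous there. Since the support is a null set, the interval misses it.

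For (ii) and (iii), apply Lemma 2.3 in the crossing mode with $s=1/9$, marks $0$ and $c=2/9$, $U_c=U$, and
$$\beta=\tfrac18\delta_0+\tfrac18\delta_{1/9}+\tfrac14\delta_{1/3}+\tfrac12\delta_{2/3}.$$
The conditional mean on $[c,1]$ is $5/9=2c+s$, as required. For large $N$, equation (2) and Lemma 2.3(i)–(ii) determine the sign of $\pi'$ outside $(c,c+\delta)$:

1. On $[-s,1/9]$, we have $M\ge\mathbb EX_p=31/72+o(1)>1/3$, so $\pi'>0$.
2. On $[1/9,c]$, $M$ is constant and $\pi'(c)>0$, so $\pi'>0$.
3. On $[c+\delta,3/10]$, we have $M\le5/9+o(1)<2(c+\delta)+s$, so $\pi'<0$.
4. On $[3/10,1/2]$, we have $M\le2/3+o(1)<3/5+s$, so $\pi'<0$.
5. On $[1/2,1)$, we have $M\le 1$, so $\pi'<0$.

By Lemma 2.3(iii)–(iv), $y_c+s$ is the only fixed point if $p\notin U$, and it is a limit of other fixed points if $p\in U$. ∎

## 3. Extension: unimodality on the Cantor set itself

From now on, $s=0$ in the main text. We call $\Pi$ *unimodal* if there are no $x<x'$ with $\Pi'(x)<0<\Pi'(x')$.

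**Theorem 3.1.** *For a set $U\subseteq(0,\infty)$, the following are equivalent.*

(i) *$U$ is effectively open.*

(ii) *There is a Cantor-type family in which the revenue of $X_p$ is unimodal exactly when $p\notin U$.*

*In this case, the family can be chosen so that the MRL function of $X_p$ has exactly two fixed points for $p\notin U$ and infinitely many for $p\in U$.*

*Proof.* Assume (i). Apply Lemma 2.3 in the touching mode with marks $0$ and $c=2/9$, $U_c=U$, and
$$\beta=\tfrac19\delta_0+\tfrac19\delta_{1/9}+\tfrac59\delta_{2/9}+\tfrac29\delta_1.$$
The conditional mean on $[c,1]$ is $4/9=2c$. Since $\mathbb EX_p=29/81+o(1)>2/9$, we get $\Pi'>0$ on $[0,c]$ as in steps 1 and 2 above. On $[c+3h,1/3]$, we have $M=1-o(1)$, so again $\Pi'>0$.

On $[1/3,2/3]$, $M$ equals a constant in $(2/3,1)$. Hence $\Pi'$ has exactly one zero in $[1/3,1)$, at which it passes from positive to negative. Lemma 2.3(iii)–(iv) covers $[c,c+3h]$. If $p\notin U$, the only other zero is $y_c$, where the sign does not change. If $p\in U$, the sign changes infinitely often.

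Assume (ii). For rational $x\in(0,1)\setminus\mathcal C$, we have $\Pi'(x)=\mathbb E[(X_p-2x)\mathbf 1_{X_p>x}]$, and the integrand is Lipschitz on $\mathcal C$ with a computable constant. Iterate the right side of (1) $n$ times, starting from $\delta_0$. The resulting measure on $\mathcal C$ can be coupled with $\mu_p$ at distance at most $3^{-n}$, and its weights are rational polynomials in $1/(1+p)$.

Thus $p\mapsto\Pi'(x)$ is a uniform limit of such polynomials, with computable error. The sets $\{p:\Pi'(x)<0<\Pi'(x')\}$ are therefore effectively open, uniformly in rational $x<x'$ outside $\mathcal C$. These pairs can be enumerated, and by continuity of $\Pi'$ the union of the sets is $U$. ∎

**Remark 3.2.** The translation in Theorem 2.1 cannot be dropped. For $s=0$, the argument above gives exactly one fixed point in $[1/3,1)$ in every family. Uniqueness is then equivalent to $\min_{[0,1/3]}\Pi'>0$. This is an open condition on $p$, because the measures $\mu_p$ are atomless and weakly continuous in $p$. It cannot define a closed subset of $(0,\infty)$ other than the empty set or the whole half-line.

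## 4. An application: pricing under Cantor-type demand

A seller faces the demand $(X_p-x)_+$ at price $x$ and maximizes $\Pi$. In the $p$-singular family, the optimal price decreases in $p$ and stays in $(3/8,1/2)$. In general Cantor-type families, its high and low phases can be prescribed.

**Theorem 4.1.** *Let $U_1,U_2\subseteq(0,\infty)$ be disjoint effectively open sets, and let $0<\xi<2/9$. There is a Cantor-type family such that*

(i) *for $p\in U_1$, every optimal price is less than $\xi$;*

(ii) *for $p\in U_2$, every optimal price is at least $2/9$;*

(iii) *for all other $p$, there are exactly two optimal prices, one of each kind, which are rational and independent of $p$.*

*Proof.* Put $c_2=2/9$ and $c_1=c_2/L$, where $L\ge9$ is a power of $3$ with $2c_1<\xi$. Let $V=c_1^2/4$, and let $\ell_c(y)=V(2c-y)/c^2$ be the tangent at $c$ to the hyperbola $V/y$. Define a continuous function $G$ on $[0,1]$ as follows:

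- it has slope $-1/2$ on $[0,c_1/2]$;
- it equals $\ell_{c_1}$ on $[c_1/2,3c_1/2]$, $\ell_{c_2}$ on $[3c_1,1/3]$, and $0$ on $[2/3,1]$;
- it is affine on the two remaining intervals $[3c_j/2,3c_j]$.

Its successive slopes are $-1/2$, $-1/4$, a number in $(-1/12,-1/20)$, $-1/(4L^2)$, $-1/(12L^2)$ and $0$. They increase, so $G=G_\beta$ for a probability measure $\beta$ with atoms at
$$0,\quad c_1/2,\quad 3c_1/2,\quad 3c_1,\quad 1/3,\quad 2/3.$$
All these points lie in $\mathcal C$. With marks $0,c_1,c_2$, this is a template, and tangency says that its conditional mean on $[c_j,1]$ is $2c_j$.

We claim that $yG(y)<V$ for $y\ne c_1,c_2$. This is clear on the tangent pieces and on $[2/3,1]$. On $[0,c_1/2]$, we have $yG(y)\le3V/4$. On $[3c_j/2,3c_j]$, $G$ lies strictly below the tangent $\ell_{2c_j}$, because at the endpoints
$$G(3c_j/2)=\frac{V}{2c_j}<\frac{5V}{8c_j},\qquad G(3c_j)\le\frac{15V}{81c_j}<\frac{V}{4c_j}.$$

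Apply Lemma 2.3 in the pricing mode with $U_{c_j}=U_j$. Then $\Pi(y_{c_1})=\Pi(y_{c_2})=V$, and $\Pi(y)=yG(y)+o(1)$ uniformly in $y$. For large $N$, all optimal prices therefore lie in the intervals $(c_j/2,c_j+\delta)$.

On the gap $(c_j/2,c_j)$ of $\mathcal C$, we have $\Pi'\ge\Pi'(c_j)>0$. On $(y_{c_j},c_j+\delta)$, we have $\Pi'<0$. Hence all optimal prices lie in $[c_1,y_{c_1}]\cup[c_2,y_{c_2}]$, and Lemma 2.3(v) gives the three statements. ∎

**Application 4.2.** *For every $R\ge1$, there is a Cantor-type family for which no algorithm, given a positive integer $p$, always returns a rational number within a factor of $R$ of some optimal price.*

*Proof.* We may assume that $R$ is an integer. There are disjoint computably enumerable sets $E_1,E_2$ of positive integers such that no decidable set contains $E_1$ and misses $E_2$ (see Soare 1987). Apply Theorem 4.1 with $U_j=\bigcup_{n\in E_j}(n-\frac12,n+\frac12)$ and $\xi=1/(9R^2)$. An algorithm as in the statement would return a number below $1/(9R)$ on $E_1$ and above $1/(9R)$ on $E_2$. This would separate the two sets. ∎

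The obstruction concerns the price itself. A price with nearly optimal *revenue* can always be computed by iterating (1), but it may be far from every optimal price.

## 5. Conclusions

Continuity and local monotonicity of the MRL function pass from the $p$-singular distributions to all Cantor-type families. Once overlaps are allowed, no algorithm determines the number of fixed points or locates an optimal price, even within a single family. The only restriction on the set of parameters at which unimodality fails is that it be effectively open.

Our families use many maps, and we have not tried to reduce their number. We do not know whether these questions are decidable when the images of the maps are pairwise disjoint.

## References

Bausch J, Cubitt TS, Watson JD (2021). Uncomputability of phase diagrams. *Nature Communications* 12, 452.

Chaitin GJ (1975). A theory of program size formally identical to information theory. *Journal of the ACM* 22, 329–340.

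Chalice DR (1991). A characterization of the Cantor function. *American Mathematical Monthly* 98, 255–258.

Daskalakis C, Deckelbaum A, Tzamos C (2012). Optimal pricing is hard. In *Internet and Network Economics (WINE 2012)*. Springer.

Davis M (1973). Hilbert's tenth problem is unsolvable. *American Mathematical Monthly* 80, 233–269.

Dube S (1993). Undecidable problems in fractal geometry. *Complex Systems* 7, 423–444.

Hutchinson JE (1981). Fractals and self-similarity. *Indiana University Mathematics Journal* 30, 713–747.

Jolivet T, Kari J (2014). Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705.

Lalley SP (1998). Random series in powers of algebraic integers: Hausdorff dimension of the limit distribution. *Journal of the London Mathematical Society* 57, 629–654.

Leonardos S, Melolidakis C (2021). On the mean residual life of Cantor-type distributions: properties and economic applications. *Austrian Journal of Statistics* 50, 65–77. arXiv:1906.03443.

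Leonardos S, Melolidakis C, Koki C (2017). Monopoly pricing in vertical markets with demand uncertainty. arXiv:1709.09618.

Mandelbrot BB (1983). *The Fractal Geometry of Nature*. Freeman.

Purcell J, Li Z, Cubitt T (2024). Chaitin phase transition. arXiv:2410.02600.

Richter MK, Wong KC (1999). Non-computability of competitive equilibrium. *Economic Theory* 14, 1–27.

Rote G (2024). Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.

Salomaa A, Soittola M (1978). *Automata-Theoretic Aspects of Formal Power Series*. Springer.

Soare RI (1987). *Recursively Enumerable Sets and Degrees*. Springer.

Turakainen P (1969). Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society* 21, 303–309.

## A. Appendix

### A.1. Omitted materials: from open sets to automata

Put $\theta=1/(1+p)$ and $\mathbb N=\{0,1,2,\dots\}$. For a word $w=d_1\cdots d_n$ in the letters $a,b$, write $A_w=A_{d_1}\cdots A_{d_n}$.

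We use the Davis–Putnam–Robinson–Matiyasevich theorem (see Davis 1973): every computably enumerable subset of $\mathbb N^2$ is the projection, onto the first two coordinates, of the zero set in some $\mathbb N^r$ of a polynomial with integer coefficients.

**Lemma A.1.** *For every effectively open $U$, there are a rational vector $f$ and matrices $A_a,A_b$ such that*
$$p\in U\iff (A_wf)_1>0\ \text{ for some word }w.$$
*The entries of the matrices are affine in $\theta$ with rational coefficients, and both matrices are stochastic for all $\theta\in[0,1]$.*

*Proof.* The image $U'$ of $U$ under $p\mapsto\theta$ is effectively open. Enumerate the pairs $(n_1,n_2)$ of positive integers for which $\{\theta:|n_1\theta-n_2|<1\}$ is contained in one of the intervals that define $U'$. These sets cover $U'$. Let $P$ be a polynomial for this set of pairs, and put
$$g_\theta(\mathbf n)=1-(n_1\theta-n_2)^2-P(\mathbf n)^2=g^{(0)}(\mathbf n)+\theta g^{(1)}(\mathbf n)+\theta^2g^{(2)}(\mathbf n).$$
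Then $\theta\in U'$ if and only if $g_\theta(\mathbf n)>0$ for some $\mathbf n\in\mathbb N^r$.

Consider the space of polynomials in $\mathbf n$ of degree at most $\max(2,2\deg P)$. Let $a$ act on it by the substitution $n_1\mapsto n_1+1$, and let $b$ act by a cyclic permutation of the variables. Adjoin three basis vectors $e,e',e''$, on which both letters act by
$$e\mapsto e'+\theta e'',\qquad e'\mapsto g^{(0)},\qquad e''\mapsto g^{(1)}+\theta g^{(2)}.$$
Let $\psi$ be the linear functional that evaluates polynomials at $\mathbf 0$ and vanishes on $e,e',e''$.

Any two letters send $e$ to $g_\theta$, and increments and cyclic permutations generate all of $\mathbb N^r$ from $\mathbf 0$. Use the basis consisting of $e,e',e''$ and the monomials, and let $L_a,L_b$ be the matrices of the two actions on row vectors. The set of numbers $(L_w\psi)_1$ then consists of $0$ and the values $g_\theta(\mathbf n)$, $\mathbf n\in\mathbb N^r$.

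If these matrices have size $n$, let $\mathbf J$ be the all-ones matrix of size $2n$ and put
$$A_d=\frac{\mathbf J}{2n}+\kappa\begin{pmatrix}L_d&-L_d\\-L_d&L_d\end{pmatrix},\qquad f=\begin{pmatrix}\psi\\-\psi\end{pmatrix}.$$
For small rational $\kappa>0$, the matrices $A_d$ are stochastic on $[0,1]$, and $(A_wf)_1=(2\kappa)^{|w|}(L_w\psi)_1$. ∎

We call $(A_a,A_b,f)$ an *automaton*, its indices *states*, and the index $1$ its *initial state*.

### A.2. Omitted materials: from automata to Cantor-type families

Let $\beta_*=\beta$ and the sets $U_c$ be as in Lemma 2.3. For each positive mark $c$, take the automaton of $U_c$ and add an *entry state* $z=z(c)$ with
$$A_b(z,z)=1,\qquad A_a(z,1)=1,\qquad f_z=0.$$
Let $Q$ be the disjoint union of the resulting sets of states. Fix $\varepsilon=2\cdot3^{-K}<10^{-3}$, with $K$ an integer, so small that $3^{2|Q|+2}\varepsilon$ lies to the left of every positive atom of $\beta_*$. Identify the letters with the points
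$$a=\tfrac2{27}+\varepsilon,\qquad b=\tfrac89+\varepsilon,$$
which are left endpoints of basic intervals.

The *jet* of a measure $\nu$ at $t$ is the pair $(G_\nu(t),G_\nu'(t))$. Prescribing jets at all marks is equivalent to prescribing the mass and first moment of every region. Suppose that the following data are given, none of which depends on $p$:

- templates $\beta_i$, $i\in Q$, with marks $0,a,\tau,b$, where $\tau\in\{1/2,2/3\}$, such that all non-entry states have the same template;
- for each $N$, positive rationals $\lambda_c=O(1)$;
- for each $N$, each $i\in Q\cup\{*\}$ and each mark of $\beta_i$, a rational *target jet*, which converges to the jet of $\beta_i$ there and equals it at the mark $0$.

The *ports* of $\beta_i$, $i\in Q$, are $a$ and $b$. The ports of $\beta_*$ are its positive marks. For a port $d$, put $I_d=[d,d+h]$. For an atom $y$, let $J(y)=[y+2h,y+3h]$ if $y$ is a port, and let $J(y)$ be the cell containing $y$ otherwise. For an interval $I$, write $I\nu$ for the image of $\nu$ under the increasing affine map of $[0,1]$ onto $I$.

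**Lemma A.2.** *There is $\delta\in(0,10^{-3})$ such that, for every large even $N$, there are a Cantor-type family $\nu_*=\mu_p$ and atomless measures $\nu_i$ on $\mathcal C$, $i\in Q$, depending on $p$, with the following properties. Here $\nu_{i,d}=\sum_jA_d(i,j)\nu_j$.*

(i) *For $i\in Q$, the restriction of $\nu_i$ to $I_d$ is $h\,I_d\nu_{i,d}$. The restriction of $\mu_p$ to $I_c$ is $\lambda_ch\,I_c\nu_{z(c)}$.*

*Moreover, for every $i\in Q\cup\{*\}$:*

(ii) *$\nu_i$ has the target jets.*

(iii) *$\nu_i(J(y))=\beta_i\{y\}+o(1)$ for every atom $y$, and the remaining mass is $o(1)$.*

(iv) *For every port $d$, the mass of $\nu_i$ in $[d-\delta,d+\delta]$ is $O(h^3)$ after removing $I_d$ and, if $d$ is an atom, $J(d)$.*

(v) *If $y$ is an atom with $J(y)=[y,y+h]$, then $\nu_i[y,y+t]\ge t$ for $0\le t\le h$.*

*Proof.* We store each transition $\nu_{i,d}$ in a small interval near $0$. A suitably scaled copy of the whole measure then carries that interval onto the port cell.

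*Step 1: the equations.* Assign distinct integers $r=r(i,d)\in\{3,\dots,2|Q|+2\}$ to the pairs $(i,d)\in Q\times\{a,b\}$, and put
$$D_{i,d}=[3^r\varepsilon,\,3^r(\varepsilon+h)],\qquad B_{i,d}=[d-\varepsilon,\,d-\varepsilon+3^{-r}].$$
These are basic intervals. The increasing affine map of $[0,1]$ onto $B_{i,d}$ sends $D_{i,d}$ onto $I_d$. As $N\to\infty$, the intervals $D_{i,d}$ shrink to distinct points of the first region of $\beta_*$, none of which is an atom.

For an unknown probability measure $\mu$, let $\sigma$ be the average of $\mu$ and its reflection about $1/2$. Its mean is $1/2$ whatever $\mu$ is. Consider the system
$$\mu=\sum_I\omega_*(I)\,I\sigma+\sum_c\lambda_ch\,I_c\nu_{z(c)}+\sqrt h\sum_{i,d}D_{i,d}\,\nu_{i,d}, \tag{3}$$
$$\nu_i=\sum_{I\ne I_a,I_b}\omega_i(I)\,I\sigma+\sqrt h\sum_{d}B_{i,d}\,\mu,\qquad i\in Q. \tag{4}$$
The sums over $I$ run over cells. In (3), we omit the cells $I_c$ and the cells contained in some $D_{i,d}$. Note that $\sqrt h$ is rational.

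*Step 2: the weights.* Compute the *nominal* mass and first moment of each term of (3) by pretending that each $\nu_j$ has the mass and first moment of $\beta_j$. These numbers do not depend on $\theta$, because all states that occur in a given $\nu_{i,d}$ have the same template. Each term of (3) lies in a single region.

Start with $\omega_*(J(y))=\beta_*\{y\}$ for the atoms and $\omega_*(I)=h^4$ for the other cells. The latter have total weight at most $2^Nh^4\le h^3$. In each region, the nominal mass and first moment now differ from their targets by $o(1)$.

Correct them exactly by changing the weights of two cells $J(y),J(y')$ in that region. This is a rational $2\times2$ linear system whose determinant tends to $y'-y\neq0$. The corrections are therefore $o(1)$, and all weights are positive for large $N$.

Next, expand each $B_{i,d}\mu$ in (4) by means of (3). Each resulting term is carried by $I_d$ or by an interval disjoint from $I_d$. Since $B_{i,d}$ contains no mark other than $d$, each term lies in a single region. Choose the weights $\omega_i$ by the same procedure. All weights are rational and independent of $\theta$.

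*Step 3: the solution.* Substitute (4) into (3). This expresses $\mu$ as a combination of its images under affine maps onto basic intervals of positive level. The coefficients are rational affine functions of $\theta$, non-negative on $[0,1]$. They sum to one because the nominal total masses equal their targets. The equation thus has the form (1). Let $\mu=\mu_p$ be its solution and define $\nu_i$ by (4). Then (3) holds, and $\nu_i$ has the total mass of $\beta_i$.

Let $e_i$ be the first moment of $\nu_i$ minus that of $\beta_i$. Equation (4) gives $|e_i|\le2\sqrt h\,|e_*|$ for $i\in Q$, while (3) gives $|e_*|\le o(1)\max_{i\in Q}|e_i|$. Hence all these differences vanish. The nominal quantities are therefore the true ones, which proves (ii).

*Step 4: the other properties.* The terms of (3) lie in disjoint intervals. This gives (i) for $\mu$, and shows that the restriction of $\mu$ to $D_{i,d}$ is $\sqrt h\,D_{i,d}\nu_{i,d}$. Then (4) gives (i) for $\nu_i$.

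For each of $\mu$ and the $\nu_i$, we can now cover $\mathcal C$ by basic intervals of positive level, on each of which that measure dominates a positive multiple of a copy of $\sigma$ or of some $\nu_j$. By induction on the level, all these measures charge every basic interval. So $(\mu_p)$ is a Cantor-type family. It is atomless by the first paragraph of the proof of Theorem 2.1, and so are the $\nu_i$ by (4).

Statement (iii) follows from the choice of the weights. Within a small fixed distance of $I_c$ or $D_{i,d}$, the only other terms of (3) have weight $h^4$, apart from $J(c)$ if $c$ is an atom. This gives (iv) for $\mu$, and then for $\nu_i$ by (4).

Finally, put $\gamma=\beta_*\{0\}/4$. By (3), $\sigma\ge\gamma\,[0,h]\sigma$ for large $N$, so $\sigma[0,h^n]\ge\gamma^n$. If $h\le\gamma$ and $h^{n+1}<t\le h^n$, then $\sigma[0,t]\ge\gamma^{n+1}\ge\gamma t$. In (v), we therefore have $\nu_i[y,y+t]\ge\omega_i(J(y))\,\gamma t/h\ge t$ for large $N$. ∎

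### A.3. Omitted materials: proof of Lemma 2.3

We choose the data of Lemma A.2 so that each $G_{\nu_i}$ can be compared with a parabola.

*Step 1: the templates.* Put $\eta=10^{-3}$. Every $\beta_i$, $i\in Q$, has atoms of mass $\eta$ at $0$, $1/27$, $26/27$ and $1$. Its other atoms depend on the mode.

In the crossing and touching modes, put $\tau=2/3$ and use the following atoms.

| position | $a$ | $1/3$ | $\tau$ | $7/9$ | $b$ |
|---|---|---|---|---|---|
| mass | $\tau-a-\eta$ | $\eta$ | $b-\tau-\eta$ | $\eta$ | $3$ |

There is one exception: in the crossing mode, entry states have no atom at $b$.

In the pricing mode, put $\tau=1/2$. Place two atoms at $2/9$ and $1/3$ with the total mass and barycentre of Lebesgue measure on $[a,\tau]$. Place two at $2/3$ and $7/9$ with those of Lebesgue measure on $[\tau,b]$. The masses are positive because each midpoint lies strictly between its two atoms.

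In all modes, define
$$q_i(t)=G_{\beta_i}(b)+G_{\beta_i}'(b)(t-b)+\tfrac12(t-b)^2,\qquad \phi_i=G_{\beta_i}-q_i,\qquad \Phi_i=G_{\nu_i}-q_i.$$
The functions $\phi_i$ all equal one function $\phi$, except on $(b,\infty)$ for entry states in the crossing mode. We have
$$\phi(b)=\phi'(a)=\phi'(\tau)=\phi'(b)=0,\qquad \phi'(0)=a-2\eta>0.$$
In the pricing mode, also $\phi(a)=\phi(\tau)=0$.

*Step 2: the targets.* For $i\in Q$ and $d\in\{a,b\}$, prescribe
$$\Phi_i(d)=\phi(d)+h^2\phi(0),\qquad \Phi_i'(d)=h\phi'(0).$$
At $\tau$, prescribe $(\Phi_i,\Phi_i')=(hf_i,0)$ in the pricing mode, and $(\Phi_i,\Phi_i')=(\phi(\tau),-hf_i)$ in the other modes.

Let $\zeta=b/(1-h)$ be the fixed point of $t\mapsto b+ht$. For a positive mark $c$ of $\beta$, put
$$y_c=c+h\zeta,\qquad x_c=y_c+s,\qquad V_c=(c+s)G_\beta(c),\qquad \lambda_c=2V_c/x_c^3.$$
Write $z=z(c)$, $u=y-y_c$ and $E(y)=h^2\Phi_z((y-c)/h)$. As the target jet of $\mu_p$ at $c$, take the value and derivative at $y=c$ of
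$$\tfrac12\lambda_c\,(x_c^2-x_cu+u^2)+\lambda_cE(y). \tag{5}$$
This target involves $\Phi_z$ only through $\Phi_z(0)=\phi(0)$ and $\Phi_z'(0)=\phi'(0)$, so it is an explicit rational pair. It converges to $(V_c/(c+s),-V_c/(c+s)^2)$, which is the jet of $\beta$ at $c$ by the assumption on the conditional mean.

Apply Lemma A.2 with these data. Outside $(0,1)$, we have $\Phi_i=\phi_i$. Also,
$$\Phi_i(d+ht)=\phi(d)+h^2\sum_jA_d(i,j)\Phi_j(t),\qquad 0\le t\le1. \tag{6}$$
Indeed, the two sides have the same value and derivative at $t=0$, and the same distributional second derivative by Lemma A.2(i). For the same reason, $G_{\mu_p}$ equals (5) throughout $I_c$. Hence, on $I_c$,
$$\pi=V_c+\lambda_c\left(\tfrac12u^3+(y+s)E\right),\qquad \pi'=\lambda_c\left(\tfrac32u^2+E+(y+s)E'\right). \tag{7}$$

For the entry state, (6) reads $\Phi_z(b+ht)=h^2\Phi_z(t)$. It follows that
$$E(y_c)=E'(y_c)=0,\qquad E(y_c+hu)=h^2E(y_c+u)\quad\text{for }y_c+u\in I_c. \tag{8}$$
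Since $E+u^2/2$ is convex, we also have $E\ge-u^2/2$.

Statement (i) of Lemma 2.3 follows from Lemma A.2(iii). Statement (ii) follows from (7), (8) and
$$\pi'(c)=\lambda_c(c+s)h\phi'(0)+O(h^2)>0.$$

*Step 3: signs away from the ports.* In the pricing mode, put $T_i=\Phi_i$ and $k=2$. In the other modes, put $T_i=-\Phi_i'$ and $k=1$. In all modes, $T_i(\tau)=hf_i$. We claim that there is an interval $W\ni\tau$, independent of $i$, such that for large $N$
$$T_i\le hf_i\ \text{ on }W,\qquad T_i<0\ \text{ on }[0,1]\setminus(W\cup I_a\cup I_b). \tag{9}$$
For entry states in the crossing mode, we claim this only to the left of $b$.

Consider first the crossing and touching modes, and take $W=[1/3,\tau+h]$. We use the identity
$$\Phi_i'(t')-\Phi_i'(t)=\nu_i[t,t']-(t'-t),\qquad t<t'.$$

- On $W$, we have $\Phi_i'\ge\Phi_i'(\tau)$. To the left of $\tau$, this holds because there is no mass. To the right, it follows from Lemma A.2(v).
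- On $[d-\delta,d]$, Lemma A.2(iv) gives $\Phi_i'\ge h\phi'(0)-O(h^3)>0$.
- On $[d+h,d+3h]$, equation (6) gives $\Phi_i'\ge h(2+b+2\eta)-2h>0$. Here we use that $\Phi_j'(1)=2+b+2\eta$ whenever $\beta_j$ has the atom at $b$.
- On $[0,a-\delta]$, $[a+3h,1/3]$ and $[\tau+h,b-\delta]$, let $t'$ be the next mark to the right, so that $t'-t\ge\delta$. By Lemma A.2(iii), $\nu_i[t,t']\le2\eta+o(1)$, and $\nu_i[t,t']=o(1)$ if $t'-t<1/27$. Hence $\Phi_i'(t)\ge(t'-t)/2-o(1)>0$.
- On $[b+3h,1]$, we have $\Phi_i'\ge3-(1-b)-o(1)>0$.

Now consider the pricing mode, and take $W=[1/3,2/3]$. We first check that $\phi<0$ outside $\{a,\tau,b\}$. At distance $v$ from $[a,b]$,
$$\phi\le-\tfrac12v^2+2\eta v\,\mathbf 1_{v\ge1/27}\le-\tfrac14v^2.$$
Let $[t_0,t_0+\Lambda]$ be either $[a,\tau]$ or $[\tau,b]$. Outside the interval between its two atoms, $\phi$ equals minus half the squared distance to the corresponding endpoint. Write its left atom as $y_1=t_0+\Lambda/2-\rho/9$, with $0<\rho<1$. That atom has mass $m_1=\Lambda(1-\rho)$. Since $\Lambda>2/9$, between the two atoms we have
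$$\phi(t)=-\tfrac12(t-t_0)^2+m_1(t-y_1)\le m_1\rho\left(\tfrac19-\tfrac\Lambda2\right)<0.$$

It remains to pass from $\phi$ to $\Phi_i$.

- On $W$, we have exactly $\Phi_i(t)=hf_i-(t-\tau)^2/2$.
- By Lemma A.2(iv), equation (6) extends to $|ht|\le\delta$ with error $O(h^3)$. For such $t\notin[0,1]$, it gives $\Phi_i(d+ht)=h^2\phi(t)+O(h^3)<0$, because $\phi$ is bounded above by a negative constant outside $[0,1]$.
- On the rest of $[0,1]\setminus(I_a\cup I_b)$, $\phi$ is bounded above by a negative constant, and $\Phi_i\to\phi$ uniformly.

This proves (9).

*Step 4: the left side of $y_c$.* Let $1$ be the initial state of the automaton of $U_c$, and put $T^w=\sum_jA_w(1,j)T_j$. By (6),
$$T^w(d+ht)=h^kT^{wd}(t),\qquad T^w(\tau)=h(A_wf)_1.$$

Suppose that $p\notin U_c$. By (9) and Lemma A.1, every $T^w$ is non-positive on $[0,1]\setminus(I_a\cup I_b)$. The number $\Sigma=\sup_w\max_{[0,1]}T^w$ is finite, because each $T^w$ is a convex combination of finitely many fixed functions. It satisfies $\Sigma\le\max(0,h^k\Sigma)$, so $\Sigma\le0$.

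Since $T_z(a+ht)=h^kT_1(t)$ and $f_z=0$, we obtain $T_z\le0$ on $[0,b]$. The images of $[0,b]$ under the iterates of $t\mapsto b+ht$ cover $[0,\zeta)$, so $T_z\le0$ there as well. On $[c,y_c)$, equation (7) now gives the following.

- In the crossing and touching modes, $E'\ge0$ and $E\ge-u^2/2$, so $\pi'\ge\lambda_cu^2>0$.
- In the pricing mode, $E\le0$, so $\pi\le V_c+\lambda_cu^3/2<V_c$.

Suppose instead that $p\in U_c$. Then $T^w(\tau)>0$ for some $w$, so $T_z$ is positive at some point of $I_a$. For fixed $y_c+u\in I_c$, equations (7) and (8) give, as $n\to\infty$,
$$\frac{\pi'(y_c+h^nu)}{h^n}\to\lambda_cx_cE'(y_c+u),\qquad \frac{\pi(y_c+h^nu)-V_c}{h^{2n}}\to\lambda_cx_cE(y_c+u).$$
In the crossing and touching modes, $E'$ is negative somewhere in $[c,y_c)$ and positive at $c$. In the pricing mode, $E$ is positive somewhere in $[c,y_c)$. This proves statements (iv) and (v).

*Step 5: the right side of $y_c$.* We use
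$$d\pi'(y)=(y+s)\,d\mu_p(y)-2\mu_p[y,1]\,dy. \tag{10}$$

In the touching mode, (9) gives $\Phi_z'>0$ on $(b+h,1]$, and scaling extends this to $(\zeta,1]$. By (7), $\pi'>0$ on $(y_c,c+h]$, and
$$\pi'(c+h)\ge\lambda_cx_ch\,\Phi_z'(1)>2\lambda_cx_ch.$$
By (5), $2\mu_p[y,1]\le\lambda_cx_c$ for $y\ge y_c$. Hence (10) keeps $\pi'$ positive up to $c+3h$.

In the crossing and pricing modes, $\beta_z$ has no atom at $b$, so $\nu_z[b,1]\le3\eta$ for large $N$. We claim that
$$\nu_z[\zeta,t]\le\tfrac12(t-\zeta),\qquad \zeta\le t\le1.$$
Both sides are multiplied by $h$ under $t\mapsto b+ht$, so it suffices to consider $t\ge b+h$.

- On $[b+h,b+\delta]$, the left side is at most $3\eta h+O(h^3)$, whereas $t-\zeta\ge h(1-\zeta)\ge h/10$.
- On $[b+\delta,26/27]$, the left side is $o(1)$, whereas $t-\zeta\ge\delta/2$.
- On $[26/27,1]$, the left side is at most $3\eta$, whereas $t-\zeta\ge1/27$.

The claim gives $E'\le-u/2$ and $E\le0$ on $[y_c,c+h]$. By (7),
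$$\pi'\le\tfrac12\lambda_cu(3u-x_c)<0\qquad\text{on }(y_c,c+h].$$
In particular, $-\pi'(c+h)$ is at least a positive constant times $h$. By (10) and Lemma A.2(iv), $\pi'$ can rise by only $O(h^3)$ on $[c+h,c+\delta]$, so it remains negative there. This proves statement (iii) and completes the proof of Lemma 2.3. ∎
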